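# A phase transition for compromise solutions of finite families of contractions, with applications to relaxed cocoercive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ contractions of a Hilbert space with a fixed constant $q\in(0,1)$, which need not have a common fixed point. We ask for a set of points such that every point of the space is matched by a member of the set, in all $N$ fixed point residuals at once, up to a factor $\alpha$. Let $\alpha_*=(1-q^2)^{-1/2}$. The worst-case size of a smallest such set is polynomial in $N$ for $\alpha>\alpha_*$, equals $\exp(N^{1/2+o(1)})$ for $\alpha=\alpha_*$, and is exponential in $N$ for $1<\alpha<\alpha_*$. We determine its logarithm, up to a factor $O(\log^2N)$, uniformly for $\alpha$ near $\alpha_*$. Above $\alpha_*$, a Mann-type iteration started at the individual fixed points produces a set of polynomial size. This applies to inconsistent systems of variational inclusions and equilibrium problems with relaxed $(\mu,\nu)$-cocoercive, $s$-Lipschitz mappings, where $0<\nu-\mu s^2<s$.

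## 1. Introduction

Let $H$ be a real Hilbert space, let $B:H\to H$, and let $M:H\to2^H$ be maximal monotone. The associated variational inclusion asks for $x\in H$ with
$$0\in Bx+Mx.\tag{1.1}$$
For a bifunction $f:H\times H\to\mathbb R$, the generalized equilibrium problem asks for $x\in H$ with
$$f(x,y)+\langle Bx,y-x\rangle\ge0,\qquad\forall y\in H.\tag{1.2}$$
We always assume that $f(x,x)=0$, that $f(x,y)+f(y,x)\le0$, that $f(\cdot,y)$ is upper semicontinuous along segments, and that $f(x,\cdot)$ is convex and lower semicontinuous.

Two classes of mappings will be needed.

1. $B$ is *relaxed $(\mu,\nu)$-cocoercive*, where $\mu,\nu>0$, if $\langle Bx-By,x-y\rangle\ge-\mu\|Bx-By\|^2+\nu\|x-y\|^2$ for all $x,y$.
2. $S$ is a *$q$-contraction*, where $0<q<1$, if $\|Sx-Sy\|\le q\|x-y\|$ for all $x,y$.

Many iterative methods seek a common solution of several problems; see, for example, [1, 13]. Liu [10] gave a hybrid projection method for (1.1), (1.2) and a finite family of strict pseudo-contractions, with relaxed $(\mu,\nu)$-cocoercive and $s$-Lipschitz mappings. As is usual, a common solution is assumed to exist.

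In that setting the assumption is very restrictive. The step-size conditions in [10] require $\nu>\mu s^2$. Each of (1.1) and (1.2) is then the fixed point problem of a contraction, and has exactly one solution. A common solution exists only if these points happen to coincide. We therefore ask what can be achieved without this assumption.

Let $S_1,\dots,S_N$ be $q$-contractions of $H$, and define the residuals
$$\rho_i(x)=\|x-S_ix\|.$$
Without a common fixed point there are many reasonable compromises. One may minimize the largest residual, a weighted sum of squares, or the median. The following notion, an approximate Pareto set in the sense of Papadimitriou and Yannakakis [12], treats all of them together.

**Definition 1.** A point $x$ *$\alpha$-dominates* $z$ if $\rho_i(x)\le\alpha\rho_i(z)$ for every $i$. A set $X$ is an *$\alpha$-cover* if every $z\in H$ is $\alpha$-dominated by some $x\in X$. We write $L(N,\alpha)$ for the supremum of the least cardinality of an $\alpha$-cover, over all Hilbert spaces and all families of $N$ $q$-contractions.

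The residuals are not convex in general. Combettes [6] studied relaxations of inconsistent common zero problems. Combettes and Woodstock [8] pointed out that the least-squares formulation of inconsistent firmly nonexpansive equations is typically nonconvex, and replaced it by a variational inequality. On the other hand, the rounding argument of [12] needs no convexity, but it gives sets whose size is exponential in the number of objectives.

In this paper, we determine which factors admit small covers. Put
$$\alpha_*=\frac1{\sqrt{1-q^2}}.$$
For fixed $q$ and $\alpha$, as $N\to\infty$, we prove
$$L(N,\alpha)=\begin{cases}N^{\Theta(1)},&\alpha>\alpha_*,\\ \exp(N^{1/2+o(1)}),&\alpha=\alpha_*,\\ \exp(\Theta(N)),&1<\alpha<\alpha_*.\end{cases}$$
Theorem 3.3 also describes the passage between these regimes, which takes place in a window of width $N^{-1/2}$, up to logarithmic factors. The polynomial bound comes from an explicit iteration (Theorem 3.1). The upper bounds in and below the window are existence statements.

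The constant $\alpha_*$ is known from a different question. It bounds the loss in distance to the solution when a single linear fixed point equation is projected onto a subspace; see Tsitsiklis and Van Roy [14] and, for statistical optimality, Mou, Pananjady and Wainwright [11]. We also borrow several techniques. Zhang [15] obtained covers by counting the runs of an error-correcting iteration. The simplex in our lower bound is the standard example for core-sets [2]. Our sampling step uses a symmetry argument as in Clarkson [5] and a leave-one-out comparison as in [4]. To our knowledge, the transition above has not been observed before.

## 2. Preliminaries

From now on $q\in(0,1)$ is fixed, and
$$\kappa=\frac1{1-q},\qquad\beta=1-q^2,\qquad G_i=I-S_i.$$
We denote by $p_i$ the fixed point of $S_i$, and by $P_D$ the metric projection onto a closed convex set $D$. The contraction property gives
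$$\langle G_ix-G_iy,x-y\rangle\ge\frac{\|x-y\|^2}{\kappa},\qquad\|G_ix-G_iy\|\le2\|x-y\|,\qquad\|x-p_i\|\le\kappa\rho_i(x).\tag{2.1}$$

**Lemma 2.1** ([3]). *For $x,y\in H$ and $t\in[0,1]$,*
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.$$

**Lemma 2.2** (Kirszbraun–Valentine; see [3, 9]). *A $q$-Lipschitz mapping from a subset of $H$ into $H$ has a $q$-Lipschitz extension to $H$.*

The resolvent $(I+\lambda M)^{-1}$, $\lambda>0$, is everywhere defined, single-valued and nonexpansive [3]. So is the resolvent of $f$, which sends $x$ to the point $u$ satisfying $\lambda f(u,y)+\langle y-u,u-x\rangle\ge0$ for all $y$ [7].

**Lemma 2.3** (cf. [10, Lemma 2.9]). *Let $B$ be relaxed $(\mu,\nu)$-cocoercive and $s$-Lipschitz, with $0<\nu-\mu s^2<s$. Put $\lambda=(\nu-\mu s^2)/s^2$, and let $J$ be either resolvent. Then $J(I-\lambda B)$ is a $q$-contraction with $q^2=1-(\nu-\mu s^2)^2/s^2$. Its fixed point is the solution of (1.1) or (1.2), respectively.*

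*Proof.* Since $\langle Bx-By,x-y\rangle\ge(\nu-\mu s^2)\|x-y\|^2$, the squared Lipschitz constant of $I-\lambda B$ is at most $1-2\lambda(\nu-\mu s^2)+\lambda^2s^2=q^2$. The last assertion follows from the definition of $J$. ∎

**Lemma 2.4.** *For all $x,z\in H$ and all $i$,*
$$\rho_i(x)^2\le\alpha_*^2\rho_i(z)^2+2\langle G_ix,x-z\rangle.$$

*Proof.* Since $\beta+q^2=1$, the Cauchy–Schwarz inequality gives
$$\|S_ix-z\|^2\le\big(\rho_i(z)+q\|x-z\|\big)^2\le\rho_i(z)^2/\beta+\|x-z\|^2.$$
The left side equals $\rho_i(x)^2-2\langle G_ix,x-z\rangle+\|x-z\|^2$. ∎

**Lemma 2.5.** *Let $(e_j)$ be orthonormal, $y\in H$ and $a,\eta>0$. At most $a^2/\eta$ indices satisfy $\|y-ae_j\|^2\le a^2-\eta$.*

*Proof.* For such an index, $y\ne0$ and $2a\langle y,e_j\rangle\ge\|y\|^2+\eta\ge2\sqrt\eta\,\|y\|$. Apply Bessel's inequality. ∎

The *orbit* of a point under a family of mappings is the set of its images under all finite compositions, including the empty one. An *$\eta$-net* of a set is a subset within distance $\eta$ of each of its points.

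**Lemma 2.6.** *Let $D$ have diameter at most $1$, and let $0<\tau,\eta<1$. An orbit under $P\ge2$ self-mappings of $D$ with Lipschitz constant $1-\tau/\kappa$ has an $\eta$-net of at most $P^{k+1}$ points, where $k=\lceil(\kappa/\tau)\log(1/\eta)\rceil$.*

*Proof.* In a composition of more than $k$ mappings, keep only the last $k$ applied. The image moves by at most $(1-\tau/\kappa)^k\le\eta$. ∎

**Definition 2.** Given $c_0>0$, a *normalized system* consists of $N$ $q$-contractions and a closed ball $D$ of diameter $1$ that is invariant under all of them. Put
$$Z=\{z\in D:\rho_i(z)\ge c_0\text{ for all }i\}.$$
Let $L_0(N,\alpha)$ be the supremum, over normalized systems, of the least number of points needed to $\alpha$-dominate all points of $Z$.

**Lemma 2.7.** *For every $\alpha_0>1$ there is $c_0=c_0(q,\alpha_0)>0$ such that $L(N,\alpha)\le N+N^2L_0(N,\alpha)$ for all $\alpha\ge\alpha_0$.*

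*Proof.* Put $\Gamma=4\alpha_0/(\alpha_0-1)$, and include $p_1,\dots,p_N$ in the cover. Given $z$, choose $j$ with $\delta:=\rho_j(z)=\min_i\rho_i(z)$. Then $\|z-p_j\|\le\kappa\delta$. If $p_j$ does not $\alpha$-dominate $z$, there is $l$ with $\sigma:=\rho_l(p_j)>\alpha_0\rho_l(z)$. Since $\sigma\le\rho_l(z)+2\kappa\delta$, we obtain
$$\frac{2\sigma}{\Gamma\kappa}\le\delta\le\sigma.\tag{2.2}$$

Fix one of the $N^2$ pairs $(j,l)$, and consider the points $z$ assigned to it. Retain the indices $i$ with $\rho_i(p_j)\le\Gamma\kappa\sigma$; these include $j$. The ball $D$ with center $p_j$ and radius $\Gamma\kappa^2\sigma$ contains these points $z$ and is invariant under the retained mappings.

Suppose that $\rho_i(x)\le\alpha\rho_i(z)$ for the retained indices. Then $\|x-p_j\|\le\alpha\kappa\sigma$, so $\|x-z\|\le(\alpha+1)\kappa\sigma$. For a discarded index,
$$\rho_i(z)\ge(\Gamma-2)\kappa\sigma\ge\frac{2(\alpha+1)}{\alpha-1}\kappa\sigma.$$
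Hence $\rho_i(x)\le\rho_i(z)+2\|x-z\|\le\alpha\rho_i(z)$, and the discarded indices can be ignored.

Rescale so that $D$ has diameter $1$, and repeat retained mappings until there are $N$ of them. By (2.2), the points under consideration lie in $Z$ with $c_0=\Gamma^{-2}\kappa^{-3}$. ∎

## 3. Main results

For $0<\tau\le1/2$, consider the following process:
$$\begin{cases}U_i=(1-\tau)I+\tau S_i,\quad 1\le i\le N,\\ X_0=\{p_1,\dots,p_N\},\\ X_{l+1}=X_l\cup U_1(X_l)\cup\dots\cup U_N(X_l).\end{cases}\tag{$*$}$$
Each $U_i$ has Lipschitz constant $1-\tau/\kappa$.

The hybrid method rests on the fact that a common solution lies in the half-space $\{z:\|U_ix-z\|\le\|x-z\|\}$. By Lemma 2.4, for small $\tau$ this remains true of any $z$ whose $i$-th residual is better than that of $x$ by a factor exceeding $\alpha_*$. This gives Theorem 3.1. At and below $\alpha_*$ the argument fails, and we will instead look for points at which the inner product in Lemma 2.4 is strictly negative.

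**Theorem 3.1.** *Let $S_1,\dots,S_N$ be $q$-contractions of $H$, and let $0<\varepsilon\le1$. Put*
$$\tau=\frac{\varepsilon}{6\alpha_*},\qquad k=\Big\lceil\frac\kappa\tau\log\frac{8\kappa}{\varepsilon}\Big\rceil.$$
*Then the set $X_k$ generated by $(*)$ is an $(\alpha_*+\varepsilon)$-cover with at most $(N+1)^{k+1}$ points.*

*Proof.* The cardinality bound is immediate. Given $z$, choose $j$ with $\delta:=\rho_j(z)=\min_i\rho_i(z)$. If $\delta=0$, then $z=p_j\in X_k$. Assume that $\delta>0$, and put $\alpha_1=\alpha_*+\varepsilon/2$.

Start from $x=p_j$. As long as some $i$ satisfies $\rho_i(x)>\alpha_1\rho_i(z)$, replace $x$ by $U_ix$. At such a step, Lemma 2.4 gives
$$2\langle G_ix,x-z\rangle\ge(1-\alpha_*^2/\alpha_1^2)\rho_i(x)^2\ge2\tau\rho_i(x)^2.$$
Therefore
$$\|U_ix-z\|^2\le\|x-z\|^2-\tau^2\rho_i(x)^2\le\|x-z\|^2-\tau^2\delta^2.$$
So the procedure stops, at a point $x$ that $\alpha_1$-dominates $z$. All iterates are within $\kappa\delta$ of $z$, and hence within $2\kappa\delta$ of $p_j$.

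If at most $k$ steps were made, then $x\in X_k$. Otherwise, apply only the last $k$ mappings to $p_j$. This gives $x'\in X_k$ with
$$\|x'-x\|\le2\kappa\delta e^{-k\tau/\kappa}\le\varepsilon\delta/4.$$
Thus $\rho_i(x')\le\alpha_1\rho_i(z)+\varepsilon\delta/2\le(\alpha_*+\varepsilon)\rho_i(z)$ for all $i$. ∎

Combining this with Lemma 2.3, we obtain the following result.

**Corollary 3.2.** *Consider $N$ problems of the forms (1.1) and (1.2), whose single-valued mappings are relaxed $(\mu,\nu)$-cocoercive and $s$-Lipschitz, with $0<\nu-\mu s^2<s$. Let $S_i$ be the contractions of Lemma 2.3, and let $\varepsilon$ and $X_k$ be as in Theorem 3.1. Then*
$$\min_{x\in X_k}\Phi(\rho_1(x),\dots,\rho_N(x))\le\Big(\frac{s}{\nu-\mu s^2}+\varepsilon\Big)\inf_{z\in H}\Phi(\rho_1(z),\dots,\rho_N(z))$$
*for every $\Phi:[0,\infty)^N\to[0,\infty)$ that is positively homogeneous of degree one and nondecreasing in each variable.*

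Given $p_1,\dots,p_N$, the set $X_k$ and all its residuals are computed with at most $(N+1)^{k+2}$ evaluations, in any dimension. An error $\eta$ in the points $p_j$ changes each residual by at most $2\eta$.

We now state the main theorem.

**Theorem 3.3.** *Let $0<q<1$, and put*
$$\Psi(N,\varepsilon)=\begin{cases}1/\varepsilon,&\varepsilon\ge N^{-1/2},\\ \sqrt N,&|\varepsilon|\le N^{-1/2},\\ |\varepsilon|N,&\varepsilon\le-N^{-1/2}.\end{cases}$$
*There are positive constants $c,C,\varepsilon_0,N_0$, depending only on $q$, such that*
$$c\,\Psi(N,\varepsilon)\le\log L(N,\alpha_*+\varepsilon)\le C\,\Psi(N,\varepsilon)\log^2N\tag{3.1}$$
*whenever $N\ge N_0$ and $|\varepsilon|\le\varepsilon_0$. Moreover, for fixed $\alpha$, the quantity $\log L(N,\alpha)$ has order $\log N$ if $\alpha>\alpha_*$, and order $N$ if $1<\alpha<\alpha_*$. The lower bounds hold in every infinite-dimensional Hilbert space.*

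*Proof.* We argue in seven steps. The letter $C$ denotes constants depending only on $q$, and $N$ is large in terms of $q$.

**Step 1. Construct families that require large covers.**

Let $\alpha\ge1$ and $2\le k\le N$, and suppose that
$$g:=1-\alpha^2\beta(1-1/k)>0.$$
We show that
$$L(N,\alpha)\ge\Big(\frac{\beta gN}{2k}\Big)^k.\tag{3.2}$$

Define positive numbers by
$$\eta=\frac{\beta g}{2-1/k},\qquad a^2=\alpha^2\beta^2+\eta,\qquad r^2=q^2+\eta.$$
Then $a^2(1-1/k)+r^2=1$. Choose an orthonormal system consisting of vectors $e_1,\dots,e_N$ and vectors $u_K$, one for each $k$-element set $K\subset\{1,\dots,N\}$. Put
$$z_K=\frac ak\sum_{i\in K}e_i+ru_K,\qquad\Omega_i=\{x:\|x-z_K\|\ge q\text{ for all }K\ni i\}.$$
For $i\in K$ we have $\|z_K-ae_i\|=1$. Define
$$S_ix=ae_i\quad(x\in\Omega_i),\qquad S_iz_K=ae_i+q^2(z_K-ae_i)\quad(K\ni i).$$
This mapping multiplies distances between the points $z_K$, $K\ni i$, by $q^2$. For $x\in\Omega_i$ and $K\ni i$, we have $\|S_ix-S_iz_K\|=q^2\le q\|x-z_K\|$. By Lemma 2.2, it extends to a $q$-contraction of $H$.

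Since $\rho_i(z_K)=\beta$ for $i\in K$, a point $x$ can $\alpha$-dominate $z_K$ only if
$$K\subset Q(x):=\{i:\rho_i(x)^2\le a^2-\eta\}.$$
By Lemma 2.5, at most $a^2/\eta$ indices $i\in Q(x)$ have $x\in\Omega_i$.

Each remaining index of $Q(x)$ belongs to a set $K$ with $\|x-z_K\|<q$. If $y$ is the projection of $x$ onto the span of the $u_K$, such a set satisfies $\|y-ru_K\|^2<r^2-\eta$. By Lemma 2.5, there are at most $r^2/\eta$ such sets. Hence
$$|Q(x)|\le\frac{a^2+kr^2}{\eta}\le\frac k\eta\le\frac{2k}{\beta g}.$$
The proportion of $k$-element sets contained in $Q(x)$ is at most $(|Q(x)|/N)^k$. This proves (3.2).

**Step 2. Deduce the lower bound in (3.1).**

Let $\alpha=\alpha_*+\varepsilon$, with $\varepsilon_0\le\min\{1/12,\alpha_*-1\}$.

If $\varepsilon>0$, then $\alpha^2\beta\le1+3\varepsilon$, so $g\ge1/k-3\varepsilon$. Take $k=\lfloor\min\{1/(6\varepsilon),\sqrt{\beta N}/3\}\rfloor$. Then $g\ge1/(2k)$, and (3.2) gives $L(N,\alpha)\ge2^k$.

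If $\varepsilon\le0$, then $g\ge1/k$ and $g\ge1-\alpha^2\beta\ge|\varepsilon|/\alpha_*$. Take $k=\lfloor\max\{\sqrt{\beta N}/2,\ \beta|\varepsilon|N/(4\alpha_*)\}\rfloor$. Again $L(N,\alpha)\ge2^k$.

In both cases $2\le k\le N$ and $k\ge c\,\Psi(N,\varepsilon)$.

**Step 3. Reduce the upper bound to a statement about finite sets.**

Take $c_0$ from Lemma 2.7 with $\alpha_0=(1+\alpha_*)/2$, and consider a normalized system. Fix an integer $n$ with $2\le n\le\sqrt N$. For the rest of the proof, put
$$r_0=\min\Big\{1,\frac{(\alpha_*^2-1)c_0^2}{6}\Big\},\quad a=\frac{r_0^2}{\kappa},\quad\omega=\frac{a^2}{200},\quad\tau=\frac1n,\quad t=\frac\omega n,\quad\gamma=\omega t.$$
Since $n\le\sqrt N$ and $N$ is large, we have $2\alpha_*^2/N\le\gamma$. Our aim is the estimate
$$\log L_0\Big(N,\alpha_*-\frac{\omega^2}{2\alpha_*n}\Big)\le C\Big(n\log^3N+\frac Nn\log N\Big).\tag{3.3}$$

Write $\varphi_i(x,z)=\langle G_ix,z-x\rangle$. Lemma 2.4 reads
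$$\rho_i(x)^2\le\alpha_*^2\rho_i(z)^2-2\varphi_i(x,z).\tag{3.4}$$
On $D$ we have $\rho_i\le1$. So, for $z\in D$, the function $\varphi_i(\cdot,z)$ is $3$-Lipschitz on $D$. Call $x$ *good for* $z$ if
$$\rho_i(x)^2\le\alpha_*^2\rho_i(z)^2-2\gamma\quad\text{for all }i.$$

**Claim.** *For every nonempty finite $Y\subset Z$, some point is good for at least $e^{-b}|Y|$ points of $Y$, where $b=C(n\log^3N+(N/n)\log N)$.*

The Claim implies (3.3). Choose one representative in $Z$ for each value of the vector $(\lceil N\rho_i(z)\rceil)_{i\le N}$. There are at most $N^N$ representatives. Applying the Claim repeatedly to those not yet treated, we find at most $e^bN\log N+1$ points that include a good point for each representative. If $x$ is good for the representative of $z$, then
$$\rho_i(x)^2\le\alpha_*^2\big(\rho_i(z)^2+2/N\big)-2\gamma\le(\alpha_*^2-\gamma)\rho_i(z)^2.$$
Since $\sqrt{\alpha_*^2-\gamma}\le\alpha_*-\gamma/(2\alpha_*)$, this gives (3.3). Steps 4–6 prove the Claim.

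**Step 4. Treat the points that are closer to a given point than to the Mann orbit.**

Fix $o\in D$. Let $W$ be its orbit under $U_1,\dots,U_N$, with the present $\tau$, and put $h(z)=\operatorname{dist}(z,W)^2$. We show the following.

*For each $m_0\in D$ there is a set $E\subset D$ with $\log|E|\le Cn\log^3N$ that contains a good point for every $z\in D$ satisfying*
$$\|z-m_0\|^2\le h(z)-1024\kappa\tau.\tag{3.5}$$

We add to the Mann steps a small drift towards a point $m\in D$. Put $\theta=1/(32\kappa)$ and
$$U_i^mx=U_ix-\tau\theta(x-m)=(1-\tau-\tau\theta)x+\tau S_ix+\tau\theta m.$$
These are self-mappings of $D$ with Lipschitz constant $1-\tau/\kappa$. Let $V(m)\supset W$ be the orbit of $o$ under the $2N$ mappings $U_i,U_i^m$. Let $V_0(m)$ be a $(\tau/25)$-net of $V(m)$ given by Lemma 2.6. Define
$$F(m)=\{m\}\cup\Big\{\frac{v+m}2,\ P_D(13v-12w):v,w\in V_0(m)\Big\}.$$
Then $V_0(m)\subset F(m)\subset D$ and $\log|F(m)|\le Cn\log^2N$. Put
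$$E_0=\{m_0\},\qquad E_{l+1}=\bigcup_{m\in E_l}F(m),\qquad E=E_{\lceil\log_2n\rceil}.$$
The set $E$ has the required size.

Let $z$ satisfy (3.5), and write $h=h(z)$. The numbers $\Delta_l=h-\operatorname{dist}(z,E_l)^2$ are nondecreasing and lie in $[1024\kappa\tau,1]$. So $\Delta_{l+1}\le2\Delta_l$ for some $l<\lceil\log_2n\rceil$. Put $\Delta=\Delta_l$, and choose $m\in E_l$ with
$$\|m-z\|^2=h-\Delta.$$
For $v,w\in V(m)$, the points $(v+m)/2$ and $P_D(13v-12w)$ lie in $D$ and within $\tau$ of $F(m)\subset E_{l+1}$. Their squared distances to $z$ are therefore at least $h-2\Delta-2\tau\ge h-3\Delta$. Since $P_D$ does not increase distances to $z$,
$$\Big\|\frac{v+m}2-z\Big\|^2\ge h-3\Delta,\qquad\|13v-12w-z\|^2\ge h-3\Delta.\tag{3.6}$$

Choose $x_0=y_0\in W$ with $\|x_0-z\|^2\le h+\Delta$. As long as some $i$ satisfies
$$\langle G_ix_j+\theta(x_j-m),x_j-z\rangle>4\tau,\tag{3.7}$$
put $x_{j+1}=U_i^mx_j$ and $y_{j+1}=U_iy_j$. The first vector in (3.7) has norm at most $2$, so each step decreases $\|x_j-z\|^2$ by at least $4\tau^2$. The procedure stops at points $x\in V(m)$ and $y\in W$.

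By Lemma 2.1 and (3.6),
$$\tfrac14\|x_j-m\|^2\le\tfrac12(h+\Delta)+\tfrac12(h-\Delta)-(h-3\Delta)=3\Delta.$$
It follows that
$$\|x_{j+1}-y_{j+1}\|\le(1-\tau/\kappa)\|x_j-y_j\|+4\tau\theta\sqrt\Delta,$$
and hence $\|x-y\|\le4\kappa\theta\sqrt\Delta=\sqrt\Delta/8$.

Write $x=\frac{12}{13}y+\frac1{13}(13x-12y)$. Using $\|y-z\|^2\ge h$, Lemma 2.1 and (3.6), we obtain
$$\|x-z\|^2\ge\tfrac{12}{13}h+\tfrac1{13}(h-3\Delta)-12\|x-y\|^2\ge h-\Delta/2.$$
Consequently,
$$2\langle x-m,x-z\rangle\ge\|x-z\|^2-\|m-z\|^2\ge\Delta/2.$$
Since (3.7) fails at $x$ for every $i$,
$$\varphi_i(x,z)\ge\theta\Delta/4-4\tau\ge4\tau.$$
Choose $x'\in V_0(m)\subset E$ within $\tau$ of $x$. Then $\varphi_i(x',z)\ge\tau\ge\gamma$ for all $i$. By (3.4), $x'$ is good for $z$.

**Step 5. Show that either Step 4 applies, or a large part of $Y$ is concentrated in every direction.**

Let $W_0$ be a $\tau$-net of $W$ with $\log|W_0|\le Cn\log^2N$. Assign each point of $Y$ to a nearest point of $W_0$. This gives $m_0\in W_0$ and $Y_0\subset Y$ with $|Y_0|\ge|Y|/|W_0|$ and
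$$\|z-m_0\|^2\le h(z)+2\tau\qquad(z\in Y_0).$$

Given $(Y_j,m_j)$, suppose that there is $v$ with $\|v\|\le1$ for which
$$Y_{j+1}:=\{z\in Y_j:\langle v,z-m_j\rangle>\gamma\}$$
has at least $N^{-3}|Y_j|$ elements. In that case continue with $m_{j+1}=P_D(m_j+\gamma v)$. For $z\in Y_{j+1}$,
$$\|z-m_{j+1}\|^2\le\|z-m_j\|^2-\gamma^2.$$

Put $T=\lceil(1024\kappa+2)\tau/\gamma^2\rceil\le Cn$. If $T$ steps can be made, every $z\in Y_T$ satisfies (3.5) with $m_T$ in place of $m_0$. By Step 4, some point is good for at least $|Y|/(|W_0|N^{3T}|E|)$ points of $Y$, and the Claim holds.

Otherwise the process stops earlier, at a pair $(Y',m)$ with $|Y'|\ge e^{-Cn\log^2N}|Y|$. If $z\in Y'$ and $\|z-m\|\le r_0$, then
$$\rho_i(m)^2\le\rho_i(z)^2+4r_0\le\alpha_*^2\rho_i(z)^2-2r_0,$$
so $m$ is good for $z$. The Claim holds if at least half of $Y'$ is of this kind. If not, delete these points from $Y'$. For $z$ uniformly distributed on the remaining set, still denoted $Y'$, we have
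$$\|z-m\|>r_0,\qquad\mathbb P\big(|\langle v,z-m\rangle|>\gamma\big)\le4N^{-3}\quad\text{whenever }\|v\|\le1.\tag{3.8}$$

**Step 6. Prove the Claim under (3.8).**

Let $z_1,\dots,z_n,z$ be independent and uniform on $Y'$. Put
$$\xi_j=z_j-m,\qquad x=m+t\sum_{j=1}^n\xi_j,\qquad x^{(j)}=x-t\xi_j.$$
Since $nt=\omega\le1$, the points $x$ and $x^{(j)}$ lie in $D$. The point $x^{(j)}$ is independent of $z_j$, and $x$ is independent of $z$. By (3.8), with probability at least $1-4(n+1)N^{-2}\ge3/4$,
$$|\langle G_ix^{(j)},\xi_j\rangle|\le\gamma,\qquad|\langle G_ix,z-m\rangle|\le\gamma\qquad\text{for all }i,j.$$
On this event, (2.1) applied to $x$ and $x^{(j)}$ gives
$$at-\gamma\le\langle G_ix,\xi_j\rangle\le2t+\gamma\le3t.$$
Summing the upper bounds, we get $\langle G_ix,x-m\rangle\le3nt^2=3\gamma$. Therefore
$$\varphi_i(x,z_j)\ge at-4\gamma,\qquad\varphi_i(x,z)\ge-4\gamma\qquad\text{for all }i,j.\tag{3.9}$$

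The first inequality takes care of each index at which some $z_j$ is at least as good as $z$. The other indices form the set
$$R(z)=\{i:\rho_i(z)<\min_{1\le j\le n}\rho_i(z_j)\}.$$
By symmetry, each $i$ belongs to $R(z)$ with probability at most $1/(n+1)$. By Markov's inequality, $|R(z)|\le4N/n$ with probability at least $3/4$. We can therefore fix $z_1,\dots,z_n$ so that this bound and (3.9) hold for at least half of the points $z\in Y'$.

Classify these points by the set $\{(i,\lceil N\rho_i(z)\rceil):i\in R(z)\}$. There are at most $(N^2+1)^{4N/n}$ classes. Let $Y''$ be a largest class, choose $z_0\in Y''$, and put
$$x'=x+t'(z_0-x),\qquad t'=at/6.$$
For $1\le j\le n$, (3.9) gives
$$\varphi_i(x',z_j)\ge at-4\gamma-3t'\ge2\gamma.$$
Also $\|z_0-x\|\ge r_0-\omega\ge r_0/2$. Hence (2.1) and (3.9) give
$$\varphi_i(x',z_0)=(1-t')\langle G_ix',z_0-x\rangle\ge(1-t')\Big(\frac{a^2t}{24}-4\gamma\Big)\ge2\gamma.$$

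Let $z\in Y''$ and $1\le i\le N$. Some $j\in\{0,\dots,n\}$ satisfies $\rho_i(z_j)\le\rho_i(z)+1/N$: take $j=0$ if $i\in R(z)$, and use the definition of $R(z)$ otherwise. By (3.4),
$$\rho_i(x')^2\le\alpha_*^2\big(\rho_i(z)^2+2/N\big)-4\gamma\le\alpha_*^2\rho_i(z)^2-2\gamma.$$
Thus $x'$ is good for every point of $Y''$, and $|Y''|\ge e^{-b}|Y|$. This proves the Claim, and with it (3.3).

**Step 7. Complete the proof.**

If $\varepsilon\ge N^{-1/2}$, the upper bound in (3.1) follows from Theorem 3.1.

For the other cases, put $c_1=\omega^2/(2\alpha_*)$ and require $\varepsilon_0\le\min\{c_1/2,\alpha_*-\alpha_0\}$. Take
$$n=\Big\lfloor\frac{\sqrt N}{\log N}\Big\rfloor\ \text{ if }\varepsilon\ge0,\qquad n=\Big\lfloor\min\Big\{\frac{\sqrt N}{\log N},\frac{c_1}{|\varepsilon|}\Big\}\Big\rfloor\ \text{ if }\varepsilon<0.$$
Then $2\le n\le\sqrt N$ and $\alpha_*-c_1/n\le\alpha_*+\varepsilon$. By (3.3) and Lemma 2.7,
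$$\log L(N,\alpha_*+\varepsilon)\le C\big(\sqrt N\log^2N+\max\{-\varepsilon,0\}N\log N\big).$$
This completes the proof of (3.1).

For fixed $\alpha>\alpha_*$, Theorem 3.1 gives a polynomial upper bound. Also $L(N,\alpha)\ge N$, since a cover must contain every $p_i$.

For fixed $\alpha\in(1,\alpha_*)$, the lower bound of order $N$ follows from (3.1) and monotonicity in $\alpha$. For the upper bound, apply Lemma 2.7 with $\alpha_0=\alpha$ and round as in [12]. Split $[c_0,1]$ into a bounded number of intervals whose endpoints have ratio at most $\alpha$. Choose one point of $Z$ for each product of $N$ intervals that contains the residual vector of such a point. This gives $L_0(N,\alpha)\le e^{O(N)}$. ∎

**Remark 1.** The sharpness in Theorem 3.3 refers to the class of all $q$-contractions. Each such $S$ is the forward mapping $I-B$ of an inclusion (1.1) with $M=0$, where $B=I-S$ is relaxed cocoercive and Lipschitz. We do not claim that the factor in Corollary 3.2 is optimal for the smaller class with prescribed $\mu,\nu,s$.

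**Remark 2.** The contraction hypothesis cannot be dropped. Since $\alpha_*\to\infty$ as $q\to1$, families of nonexpansive mappings require exponentially large covers in the worst case for every fixed $\alpha>1$. The same is then true of strict pseudo-contractions.

**Remark 3.** The transition is caused by nonconvexity. Suppose that all $\rho_i$ are convex, as they are for affine contractions, and let $\alpha>1$. In a normalized system, if $z\in Z$ and $\rho_i(x)>\alpha\rho_i(z)$, any subgradient $v$ of $\rho_i$ at $x$ satisfies $\|v\|\le2$ and $\langle v,x-z\rangle\ge(\alpha-1)c_0$. Starting from the center of $D$, a bounded number of steps $x\mapsto x-(\alpha-1)c_0v/4$ therefore reaches a point that $\alpha$-dominates $z$. Counting the index sequences gives covers of polynomial size for every $\alpha>1$.
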